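# How Tight Can Mediated Uncoupled Validation Be? Bregman Codes and Kissing Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

In *mediated uncoupled validation*, one bounds the test loss of a predictor of $Y\in\mathbb R^k$ from $X$ using only separate samples of $(X,U)$ and $(U,Y)$. Yamane et al. (2023) gave such a bound for Bregman divergences. We ask how close any valid method can come to the sharp bound that unlimited data would give.

We consider losses bounded by $B$, a mediator with $m$ values, and the worst case over label and prediction sets. The answer is governed by the largest size $N(\alpha)$ of a code defined by the divergence. A matching algorithm comes within a factor $\alpha$ of the sharp upper bound, plus a slack $\eta B$, from $O(mN(\alpha)/\eta^4)$ samples. When $N(\alpha)$ exceeds an explicit threshold, every method with factor $(1-3\eta)\alpha$ needs $\widetilde\Omega(\eta^2mN(\alpha)/\alpha^2)$ samples.

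For the squared loss, $N(\alpha)$ is exactly the maximum size of a spherical code. In particular, for fixed $m$ and slack $B/k^2$, the sample complexity of factor $4/3$ is the kissing number of $\mathbb R^k$, up to factors polynomial in $k$. For separable divergences, fixed $m$, small fixed slack and $k^t$ samples with $t>1$, the best factor is $\Theta(\min\{\tau,\sqrt k\})$ for the upper bound and $\Theta(\sqrt k)$ for the interval length. Here $\tau$ is the divergence's relaxed triangle constant.

## 1 INTRODUCTION

A trained model is usually checked on held-out input-output pairs. In *mediated uncoupled learning* (MU-learning), there are no such pairs. The input $X$ and the output $Y$ appear in different datasets, linked by a mediating variable $U$ (Yamane et al., 2021). An image classifier, for example, may have to be assessed from captioned images and separately labeled captions.

Yamane et al. (2023) showed that these data still yield an interval containing the test loss when the loss is a Bregman divergence. Their interval needs no conditional independence assumption, and they proved that it is narrower than one derived from earlier work. They did not determine how much narrower a valid interval could be.

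The natural benchmark is the *sharp interval*, formed by all test losses compatible with the laws of $(X,U)$ and $(U,Y)$. Its endpoints are optimal transport costs, which are hard to estimate in high dimension. A user may nevertheless be content with a bound that is within a known factor of the sharp one.

In this paper, we study the number of samples that each factor requires. The obstruction is a *code*: a list of label-prediction pairs in which every label has a large loss against its own prediction and a small loss against all the others. A large code lets a bad coupling hide from the data. We prove that, for finite mediators, codes are the only obstruction, and the proof loses no constant in the approximation factor.

**Our contributions:** All results concern bounded losses, allow an additive slack, and take the worst case over label and prediction sets.

(i) For finite mediators, we bound the sample complexity above by the code size, and nearly match this from below when the code is large enough (Theorems 5.1 and 5.2).

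(ii) For the squared loss and fixed factors in $(1,2)$, we show that the sample complexity with slack $B/k^2$ is determined by the spherical code problem, up to polynomial factors (Corollary 5.3).

(iii) For separable divergences and finite mediators, we find the order of the best factor at polynomial sample sizes. We also find the exact factor below which exponentially many samples are needed (Corollary 5.6).

(iv) For a continuous mediator and any Bregman divergence, we show that the best factor with vanishing slack is exactly $\tau$, when tightness is required only if a given model of $\mathbf E[Y\mid U]$ is correct (Theorem 5.7). For the squared loss, the existing bounds already attain it.

## 2 PROBLEM SETUP

Let $\phi$ be differentiable and strictly convex on a nonempty open convex set $\Omega\subseteq\mathbb R^k$. Its Bregman divergence is
$$\ell(y,a)=\phi(y)-\phi(a)-\langle y-a,\nabla\phi(a)\rangle .$$
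It is convex in $y$ and satisfies the standard identity
$$\ell(y,a)=\ell(y,z)+\ell(z,a)+\langle y-z,\nabla\phi(z)-\nabla\phi(a)\rangle. \tag{1}$$
We call $\phi$ *separable* if $\Omega=I^k$ and $\phi(y)=\sum_j\varphi([y]_j)$ for a function $\varphi$ on an interval $I$.

A trained model $h_{\rm x}$ is fixed, and we work with its prediction $A=h_{\rm x}(X)$. In our lower bounds, $X=A$. A *task* consists of a label set $\mathcal Y\subseteq\Omega$, a prediction set $\mathcal A\subseteq\Omega$, and a number $B>0$ such that $\ell\le B$ on $\mathcal Y\times\mathcal A$. The task is known, while the law $P$ of $(A,U,Y)$ is arbitrary and unknown.

We observe $n$ i.i.d. copies of $(A,U)$ and, independently, $n$ i.i.d. copies of $(U,Y)$. Except in Section 5.3, $U$ takes values in $[m]=\{1,\dots,m\}$.

The target is $D=\mathbf E[\ell(Y,A)]$. Write $D_u=\mathbf E[\ell(Y,A)\mid U=u]$. Among all couplings of the laws of $Y$ and $A$ given $U=u$, let $\underline D_u$ and $\overline D_u$ be the infimum and supremum of the expected loss. Let $D_u^\circ$ be the expected loss of the independent coupling. Averaging over $U$ defines $\underline D$, $\overline D$ and $D^\circ$. The sharp interval is $[\underline D,\overline D]$, and its length is $W=\overline D-\underline D$.

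**Definition 2.1** (Certificates and intervals). A possibly randomized estimator $\widehat H$ is an *$(\alpha,\eta)$-certificate* if, for every $P$, with probability at least $3/4$,
$$D\le\widehat H\le\alpha\overline D+\eta B.$$
A random interval $\widehat I$ is an *$(\alpha,\eta)$-interval* if, for every $P$, with probability at least $3/4$,
$$D\in\widehat I\quad\text{and}\quad|\widehat I|\le\alpha W+\eta B.$$
We write $n_\phi(\alpha,\eta,m)$ for the smallest $n$ at which every task has an $(\alpha,\eta)$-certificate.

Throughout, $c$ and $C$ denote positive universal constants, and $0<\eta\le1$.

## 3 EXISTING METHODS

### 3.1 Bounds Based on a Teacher

For a model $h_{\rm u}$ that predicts $Y$ from $U$, called a *teacher*, put
$$J=\mathbf E[\ell(Y,h_{\rm u}(U))]+\mathbf E[\ell(h_{\rm u}(U),A)].$$
Yamane et al. (2023) combine Eq. (1) with the Cauchy–Schwarz inequality to obtain the endpoints
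$$J\pm\|Y-h_{\rm u}(U)\|_{L^2}\,\|\nabla\phi(h_{\rm u}(U))-\nabla\phi(A)\|_{L^2}. \tag{2}$$

Call the teacher *correct* if $h_{\rm u}(U)=\mathbf E[Y\mid U]$. The last term of Eq. (1) then has mean zero under the conditionally independent coupling, so $J=D^\circ\le\overline D$. For the squared loss, the upper endpoint in Eq. (2) is at most $2J$, which is the bound of Yamane et al. (2021). With a correct teacher, both are therefore within a factor $2$ of $\overline D$.

For other divergences, Eq. (2) can be loose by any factor. Take $\phi(t)=t^4$, a constant mediator, $Y$ uniform on $\{-s,s\}$, $A\sim\mathrm{Bernoulli}(s^4)$, and the correct teacher $h_{\rm u}=0$. For small $s$, the sharp endpoints are $4s^4\pm4s^5$, whereas Eq. (2) gives $4s^4\pm4s^3$.

### 3.2 Bounds from Data Fusion and Optimal Transport

Jiang and Janson (2025) estimate outer bounds based on conditional means and covariances. These are sharp under a location-scale relation between the two conditional laws. Ji et al. (2023) use transport duality to obtain valid bounds whose tightness depends on fitted conditional distributions. Lin et al. (2025, 2026) estimate conditional transport bounds under regularity assumptions, and Wang et al. (2026) consider high-dimensional outcomes.

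The closest lower bounds concern additive error. Niles-Weed and Rigollet (2022) and Manole and Niles-Weed (2024) show that estimating transport costs suffers from the curse of dimensionality. For the quadratic cost in fixed dimension $k\ge5$, the rate is $n^{-2/k}$ up to logarithms. Our lower bound shares their strategy of embedding a discrete testing problem. Those rates do not give the cost of a prescribed factor as $k$ grows, or its dependence on the divergence. We know of no earlier characterization of either.

## 4 PROPOSED METHODS

### 4.1 Bregman Codes

**Definition 4.1** (Code). Let $g$ be a nonnegative cost and $\alpha>1$. A list of pairs $(y_i,a_i)$ is an *$\alpha$-code* for $g$ if, for some $b>0$,
$$g(y_i,a_i)\ge b\ \text{ for all } i,\qquad g(y_i,a_j)\le b/\alpha\ \text{ for all } i\ne j.$$
Let $N_\phi(\alpha)$ be the largest size of an $\alpha$-code for $\ell$ in $\Omega\times\Omega$.

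The *relaxed triangle constant* of $\phi$ is
$$\tau=\sup_{y,z,a\in\Omega,\ y\ne a}\frac{\ell(y,a)}{\ell(y,z)+\ell(z,a)} .$$
For separable $\phi$, it equals the constant of $\varphi$, as one sees by summing over coordinates and by considering constant vectors.

The constant can be infinite. For the generalized I-divergence and the Bernoulli KL-divergence, take $(y,z,a)=(1/2,1/L,e^{-L})$ and let $L\to\infty$. For the Itakura–Saito distance, take $(L,1,1/L)$.

Let $S_k(s)$ be the largest number of unit vectors in $\mathbb R^k$ with pairwise inner products at most $s$. Thus $S_k(1/2)$ is the kissing number.

**Proposition 4.2** (Code sizes). *For every $\phi$ and $\alpha>1$:*

- *(a) $N_\phi(\alpha)\le\big((3\alpha-1)/(\alpha-1)\big)^{k+2}$.*
- *(b) If $\alpha\ge\sqrt{2k+4}$, then $N_\phi(\alpha)\le2k+4$.*
- *(c) If $\alpha>\tau$, then $N_\phi(\alpha)\le\tau\alpha/(\alpha-\tau)$.*
- *(d) $\tau\ge2$, with equality if and only if $\phi$ is a quadratic polynomial.*
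- *(e) If $\phi=\frac12\|\cdot\|_2^2$ on $\mathbb R^k$, then $N_\phi(\alpha)=S_k(2/\alpha-1)$.*

The proof is in Appendix A.

### 4.2 A Certificate from Clipped Matchings

Let $r_u$ be the smaller of the numbers of occurrences of $u$ in the two datasets. Let $Y_{u,i}$ and $A_{u,i}$, for $i\le r_u$, be the first $r_u$ labels and predictions observed with $u$. For a confidence parameter $\delta\in(0,1)$, put
$$\rho=\sqrt{m/n}+\sqrt{\log(5/\delta)/n}.$$

**Algorithm 1.** The inputs are $\alpha>1$ and integers $N\ge N_\phi(\alpha)$ and $q\ge3$.

1. Maximizing over permutations $\sigma$ of $[r_u]$, compute
$$\widehat T=\frac1n\sum_{u=1}^m\max_\sigma\sum_{i=1}^{r_u}\min\{\alpha\,\ell(Y_{u,i},A_{u,\sigma(i)}),\,B\}.$$
2. Set $\varepsilon=B(3\rho+q^3mN/n)$.
3. Return $\widehat H=\min\{B,\ (\widehat T+\varepsilon)/(1-2/q)\}$.

The algorithm solves $m$ assignment problems and needs no teacher. Proposition 4.2 supplies admissible values of $N$.

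### 4.3 An Interval from Matchings of Pairs

To control the interval length, we use a cost that measures the effect of exchanging two predictions:
$$g\big((y,y'),(a,a')\big)=\tfrac12\big|\ell(y,a)+\ell(y',a')-\ell(y,a')-\ell(y',a)\big|. \tag{3}$$
For each $u$, group the $Y_{u,i}$ into $\lfloor r_u/2\rfloor$ consecutive pairs, and do the same with the $A_{u,i}$. Let $V_u$ be the maximum weight of a matching between label pairs and prediction pairs, with weights $\min\{\sqrt{2k}\,g,B\}$. Put
$$\widehat V=\frac2n\sum_uV_u,\qquad \widehat D^\circ=\frac1n\sum_u\sum_{i\le r_u}\ell(Y_{u,i},A_{u,i}),\qquad \varepsilon'=B\Big(7\rho+\frac{257mk}{n}\Big).$$
Our interval $\widehat I$ has center $\widehat D^\circ$ and radius $2\widehat V+\varepsilon'$.

## 5 THEORETICAL ANALYSIS

### 5.1 Sample Complexity of Certificates

**Theorem 5.1** (Upper bound). *For every task and every $P$, with probability at least $1-\delta$, Algorithm 1 satisfies*
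$$D\le\widehat H\le\frac{\alpha\overline D+2\varepsilon}{1-2/q}.$$
*Consequently, for every $\alpha>1$,*
$$n_\phi(\alpha,\eta,m)\le C\,mN_\phi(\alpha)/\eta^4 .$$

The proof, in Appendix B, gives each observation an unobserved partner and sorts the resulting pairs by loss. Within a block of consecutive pairs, we draw an arc when the label of one pair has a large loss against the prediction of another. Independent sets in this digraph are codes, so the digraph can be covered by few paths. Averaging many path covers gives a matching that is almost perfect even after one coordinate of each pair is hidden.

**Theorem 5.2** (Lower bound). *Let $\alpha>1$, $\eta<1/3$ and $N=N_\phi(\alpha)-1\ge1$. If $N\ge C(\alpha/\eta)^2\log^3(2mN)$, then*
$$n_\phi\big((1-3\eta)\alpha,\ \eta,\ m\big)\ \ge\ c\,\frac{\eta^2}{\alpha^2}\cdot\frac{mN}{\log(2mN)} .$$

The proof is in Appendix C. The factors in the two theorems agree as $\eta\to0$. This precision is needed because changing $\alpha$ by a constant can change $N_\phi(\alpha)$ exponentially.

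**Corollary 5.3** (Squared loss). *Let $\phi=\frac12\|\cdot\|_2^2$ on $\mathbb R^k$, and fix $\alpha\in(1,2)$. For all sufficiently large $k$ and all $m\le2^k$,*
$$k^{-6}\ \le\ \frac{n_\phi(\alpha,k^{-2},m)}{m\,S_k(2/\alpha-1)}\ \le\ k^9 .$$

Finding the exponential growth rate of this sample complexity is therefore equivalent to finding that of spherical codes. The factor $4/3$ corresponds to the kissing number. The proof is in Appendix D.

### 5.2 Optimal Factors in High Dimension

**Theorem 5.4** (Interval length). *For every $\phi$, every task and every $P$, with probability at least $1-\delta$, the interval of Section 4.3 contains $D$ and has length at most $4\sqrt{2k}\,W+4\varepsilon'$.*

**Theorem 5.5** (Lower bounds for separable divergences). *Let $\phi$ be separable and $n\ge k\ge16$. For a sufficiently large universal constant $C$, put*
$$\theta=C\min\Big\{\sqrt{\frac{\log n}{k}},\ \frac{\log n}{\sqrt k\,\log k}\Big\},$$
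*and suppose that $\theta<1$. The following hold even when $m=1$.*

- *(a) If every task has an $(\alpha,\eta)$-certificate, then $\alpha\ge(1-\eta-\theta)/(1/\tau+2\theta)$.*
- *(b) If every task has an $(\alpha,\eta)$-interval, then $\alpha\ge(1/2-\eta-3\theta)/(2\theta)$.*

**Corollary 5.6** (Optimal factors). *Fix $m$, let $\phi$ be separable, and let $k\to\infty$.*

- *(a) Fix $t>1$ and $\eta\le1/4$, and let $n=\lceil k^t\rceil$. The best factor achievable on all tasks is $\Theta(\min\{\tau,\sqrt k\})$ for certificates and $\Theta(\sqrt k)$ for intervals. The implied constants depend only on $t$.*
- *(b) Fix $\varphi$ and $\alpha\ge1$. If $\alpha>\tau$, then $n_\phi(\alpha,\eta,m)$ stays bounded for every fixed $\eta$. If $\alpha<\tau$, it is $e^{\Omega(k)}$ for every sufficiently small fixed $\eta$.*

Theorem 5.4 is proved in Appendix B, and the other two statements in Appendix D.

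These results quantify the cost of moving beyond the squared loss. The threshold in part (b) is $2$ for quadratic $\varphi$ and strictly larger for every other $\varphi$. For the I-divergence, the Itakura–Saito distance and the coordinatewise Bernoulli KL-divergence, the best certificate factor at polynomial sample sizes has order $\sqrt k$.

### 5.3 Continuous Mediators

Now let $U\in[0,1]$. Suppose that a teacher is given, with $\ell(y,h_{\rm u}(u))\le B$ and $\ell(h_{\rm u}(u),a)\le B$ for all $y\in\mathcal Y$, $a\in\mathcal A$ and $u$. Call $\widehat H$ *$(\alpha,\eta)$-accurate* if it meets two conditions:

- $\Pr(D\le\widehat H)\ge3/4$ for every $P$.
- $\Pr(\widehat H\le\alpha\overline D+\eta B)\ge3/4$ for every $P$ under which the teacher is correct.

**Theorem 5.7** (Exact factor). *Let $\phi$ and $k$ be arbitrary.*

- *(a) If $\tau<\infty$ and $n\ge C\tau^2/\eta^2$, a $(\tau,\eta)$-accurate estimator exists.*
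- *(b) If $1\le\alpha<\tau$, there are a task, a teacher and an $\eta>0$ for which no estimator is $(\alpha,\eta)$-accurate, whatever $n$ is.*

The proof is in Appendix E. In this worst-case sense, the upper bounds of Yamane et al. (2021, 2023) are both optimal for the squared loss.

### 5.4 Discussions on the Assumptions

**Conditional mean independence.** Like the validation theorem of Yamane et al. (2023), our results do not assume $\mathbf E[Y\mid X,U]=\mathbf E[Y\mid U]$. That assumption forces $D=D^\circ$, which $\widehat D^\circ$ estimates directly when the mediator is finite.

**Worst-case tasks.** The lower bounds for finite mediators use many distinct label vectors. They make no claim about a particular small label set, such as one-hot labels.

**Finite mediators.** Our algorithms remain valid after any fixed binning of a general mediator. The benchmark is then the sharp interval for the binned mediator.

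## 6 CONCLUSION

For bounded Bregman losses and finite mediators, we related the worst-case cost of a nearly sharp certificate to the size of a code. This gave an equivalence with spherical codes for the squared loss, and optimal factors for separable divergences in high dimension. Theorems 5.1 and 5.2 still differ by a factor of order $\alpha^2\eta^{-6}\log(2mN)$ in sample size, and by $1-3\eta$ in the approximation factor. Closing these gaps remains open.

## A Properties of Bregman Codes

We begin with two standard rank bounds for perturbed identity matrices (see Alon, 2009).

**Lemma A.1.** *Suppose that $g(y,a)=|\langle v(y),w(a)\rangle|$, where $v$ and $w$ take values in $\mathbb R^d$. Every $\alpha$-code for $g$ has size $N\le((3\alpha-1)/(\alpha-1))^d$. If $\alpha^2\ge2d$, then $N\le2d$.*

*Proof.* The matrix $M_{ij}=\langle v(y_i),w(a_j)\rangle/\langle v(y_i),w(a_i)\rangle$ has rank at most $d$ and unit diagonal. Its other entries have absolute value at most $1/\alpha$.

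In the maximum norm, its rows are $(1-1/\alpha)$-separated points of the unit ball of a space of dimension at most $d$. Comparing volumes gives the first bound. The second follows from
$$N^2=(\operatorname{tr}M)^2\le d\,\|M\|_F^2\le d\,(N+N^2/\alpha^2).\qquad\square$$

*Proof of Proposition 4.2.* **(a), (b).** The loss $\ell(y,a)$ is the inner product of $(\phi(y),y,1)$ and $(1,-\nabla\phi(a),\langle a,\nabla\phi(a)\rangle-\phi(a))$. Apply Lemma A.1 with $d=k+2$.

**(c).** For a code of size $N$, let $\bar y$ be the average of the $y_i$, and let $\bar w\ge b$ be the average of the $\ell(y_i,a_i)$. By the definition of $\tau$ and Eq. (1),
$$\bar w\le\frac\tau N\sum_i\big(\ell(y_i,\bar y)+\ell(\bar y,a_i)\big)=\frac{\tau}{N^2}\sum_{i,j}\ell(y_i,a_j)\le\tau\bar w\Big(\frac1N+\frac1\alpha\Big).$$
Hence $1/N\ge1/\tau-1/\alpha$.

**(d).** Take $y\ne a$ and $z=(y+a)/2$. Since $\ell(y,a)+\ell(a,y)=\langle y-a,\nabla\phi(y)-\nabla\phi(a)\rangle$,
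$$\big[\ell(y,z)+\ell(z,a)\big]+\big[\ell(a,z)+\ell(z,y)\big]=\tfrac12\big[\ell(y,a)+\ell(a,y)\big].$$
So at least one of the triples $(y,z,a)$ and $(a,z,y)$ has ratio at least $2$.

If $\tau=2$, both ratios equal $2$. Eq. (1) then gives
$$\phi(z+v)-\phi(z-v)=2\langle v,\nabla\phi(z)\rangle\qquad\text{whenever }z\pm v\in\Omega.$$
This is a classical characterization of quadratics (cf. Aczél, 1985). Indeed, fixing small vectors $v$ shows that $\nabla\phi$ is as smooth as $\phi$, so $\phi$ is $C^\infty$. Differentiating three times in $v$ at $0$ gives $\nabla^3\phi=0$. Conversely, if $\phi$ is quadratic, then $\sqrt\ell$ is a metric and $\tau\le2$.

**(e).** Rescale a code so that $b=2$, and put $v_i=(y_i-a_i)/2$. Then $\|v_i\|_2\ge1$ and, for $i\ne j$,
$$\|v_i+v_j\|_2\le\tfrac12\big(\|y_i-a_j\|_2+\|y_j-a_i\|_2\big)\le2/\sqrt\alpha.$$
Projection onto the unit ball is odd and $1$-Lipschitz, so the normalized vectors satisfy the same inequality. Their inner products are thus at most $2/\alpha-1$. Conversely, unit vectors with this property give the code $(v_i,-v_i)$. $\square$

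## B Proofs of the Upper Bounds

We use the theorem of Gallai and Milgram (1960): *if a finite digraph has no independent set of more than $N$ vertices, its vertex set can be partitioned into at most $N$ directed paths.*

**Lemma B.1** (Random split). *Let a loopless digraph on $K=q^3N$ vertices have no independent set of more than $N$ vertices. Mark each vertex left or right by an independent fair coin. The expected maximum number of vertex-disjoint arcs from left to right is at least $(1-2/q)K/2$.*

*Proof.* Partition the vertices uniformly at random into $q^2$ groups of size $qN$. Partition each group into at most $N$ paths, and let $x_{ij}$ be the probability that the arc $i\to j$ is used. Then
$$\sum_jx_{ij}\le1,\qquad\sum_ix_{ij}\le1,\qquad x_{ij}\le q^{-2},\qquad\sum_{i,j}x_{ij}\ge K(1-1/q).$$
The third inequality holds because $i$ and $j$ must fall in the same group.

Now toss the coins, and give each left-to-right arc the weight $2x_{ij}$. The expected total weight is at least $(1-1/q)K/2$.

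Call the total weight at a vertex its load. Given the side of that vertex, its load has mean at most $1$ and variance at most $q^{-2}$. Hence $\mathbf E[(\text{load}-1)_+]\le1/(2q)$. Lowering weights until every load is at most $1$ therefore removes at most $K/(2q)$ in expectation.

What remains is a fractional matching in a bipartite graph, so there is an integral matching at least as large. $\square$

**Lemma B.2** (Clipped matchings). *Let $0\le g\le B$ be a cost with no $\alpha$-code of size greater than $N$, and let $\pi$ be a coupling of $\mu$ and $\nu$. Draw independent i.i.d. samples of size $r$ from $\mu$ and from $\nu$. Let $T_r$ be the maximum weight of a matching between them, with weights $\min\{\alpha g,B\}$. For every integer $q\ge3$,*
$$\mathbf E[T_r]\ge(1-2/q)\,r\,\mathbf E_\pi[g]-B\big(q^3N/2+\sqrt{r/2}\big).$$

*Proof.* Draw $2r$ independent pairs $(Y_i,A_i)$ from $\pi$, and mark each left or right by an independent fair coin. Keep $Y_i$ from the left pairs and $A_i$ from the right pairs.

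Sort the costs $g(Y_i,A_i)$ as $w_1\ge\dots\ge w_{2r}$. Cut the sorted list into consecutive blocks of size $K=q^3N$, discarding an incomplete last block. In each block $j$ with $w_{jK}>0$, draw an arc $i\to i'$ between distinct pairs whenever $\alpha g(Y_i,A_{i'})>w_{jK}$.

An independent set is an $\alpha$-code with $b=w_{jK}$, and every arc has clipped weight at least $w_{jK}$. Apply Lemma B.1 in each block. Given the pairs, the retained points have a matching of expected weight at least
$$\Big(1-\frac2q\Big)\frac K2\sum_{j\le2r/K}w_{jK}\ \ge\ \frac12\Big(1-\frac2q\Big)\sum_{i\ge K}w_i\ \ge\ \frac12\Big(1-\frac2q\Big)\sum_{i=1}^{2r}w_i-\frac{KB}2.$$

Given the coins, the retained points form independent i.i.d. samples from $\mu$ and $\nu$, of sizes $l$ and $2r-l$. Delete the last $|l-r|$ points of the larger sample, in the original order, and complete the smaller sample with fresh draws. This loses weight at most $B|l-r|$. Finally, $\mathbf E|l-r|\le\sqrt{r/2}$. $\square$

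*Proof of Theorem 5.1.* Put $p_u=P(U=u)$ and $t=\sqrt{\log(5/\delta)/n}$. Let $\mathbf E'$ denote expectation given all observed mediators.

The sum of the $\ell_1$ errors of the two empirical mediator laws has mean at most $2\sqrt{m/n}$. One observation changes it by at most $2/n$. By McDiarmid's inequality, except with probability $\delta/5$,
$$\sum_u|r_u/n-p_u|\le2\rho. \tag{4}$$
Given the mediators, one label or prediction changes $\widehat T$ by at most $B/n$. So $|\widehat T-\mathbf E'\widehat T|\le Bt$, except with probability $2\delta/5$. We work on the intersection of these two events.

Apply Lemma B.2 to the true conditional coupling at each $u$. Since $\sum_u\sqrt{r_u}\le\sqrt{mn}$,
$$\widehat T\ge\Big(1-\frac2q\Big)\sum_u\frac{r_u}nD_u-B\Big(\frac{q^3mN}{n}+\rho\Big)\ge\Big(1-\frac2q\Big)D-\varepsilon.$$
Together with $D\le B$, this gives $D\le\widehat H$.

For any data-dependent permutation $\sigma$ and an independent uniform index $i$, the pair $(Y_{u,i},A_{u,\sigma(i)})$ is a coupling of the two conditional laws. Hence
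$$\mathbf E'\widehat T\le\sum_u\frac{r_u}n\min\{\alpha\overline D_u,B\}.$$
By Eq. (4), $\widehat T\le\alpha\overline D+3B\rho\le\alpha\overline D+\varepsilon$. This proves the first claim.

For the second, take $\delta=1/4$, $N=N_\phi(\alpha)$ and $q=\lceil4/\eta\rceil$. Since $\widehat H\le B$, the first claim gives $\widehat H\le\alpha\overline D+2\varepsilon+\eta B/2$. When $n\ge CmN/\eta^4$, we have $2\varepsilon\le\eta B/2$. $\square$

*Proof of Theorem 5.4.* The cost in Eq. (3) is at most $B$ and equals $\frac12|\langle y-y',\nabla\phi(a)-\nabla\phi(a')\rangle|$. By Lemma A.1, its $\sqrt{2k}$-codes have size at most $2k$.

As above, with probability at least $1-\delta$, Eq. (4) holds and both $\widehat V$ and $\widehat D^\circ$ are within $Bt$ of their conditional means. For $\widehat V$, we apply McDiarmid's inequality to the at most $n$ pairs, each of which changes it by at most $2B/n$. This gives the slightly larger deviation $\sqrt2Bt$, which we use below in place of $Bt$. Writing $s_u=\lfloor r_u/2\rfloor$, we have
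$$|\widehat D^\circ-D^\circ|\le B(2\rho+t),\qquad\sum_u|2s_u/n-p_u|\le2\rho+m/n.$$

We also need a one-sided estimate. For probability vectors, the sum of the positive coordinate differences is half the $\ell_1$ distance. Applying this to the two empirical mediator laws, on the event used for Eq. (4), gives
$$\sum_u(p_u-r_u/n)_+\le\rho,\qquad\sum_u(r_u/n-p_u)_+\le\rho. \tag{5}$$

Two independent copies of the true conditional coupling form a coupling of label pairs with prediction pairs. By Jensen's inequality, its mean cost is at least $|D_u-D_u^\circ|$. Lemma B.2 with $q=4$, together with Eq. (5), yields
$$2\widehat V\ge\sum_u\frac{2s_u}{n}|D_u-D_u^\circ|-B\Big(\frac{256mk}n+3\rho\Big)\ge|D-D^\circ|-B\Big(4\rho+\frac{257mk}n\Big).$$
Therefore $|D-\widehat D^\circ|\le2\widehat V+\varepsilon'$.

For any perfect matching of pairs, twice its total $g$-cost is the difference between the losses of two perfect matchings of the $2s_u$ underlying labels and predictions. By the coupling argument above, that difference has conditional mean at most $2s_u(\overline D_u-\underline D_u)$. Thus
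$$\mathbf E'V_u\le s_u\min\{\sqrt{2k}\,(\overline D_u-\underline D_u),B\}.$$
Eq. (5) now gives $\widehat V\le\sqrt{2k}\,W+3B\rho\le\sqrt{2k}\,W+\varepsilon'/2$. The length of $\widehat I$ is $4\widehat V+2\varepsilon'$, which completes the proof. $\square$

## C Proof of Theorem 5.2

For distributions $\mu_u,\nu_u$ on $[N]$, indexed by $u\in[m]$, define the *overlap*
$$O=\frac1m\sum_{u,i}\min\{\mu_u(i),\nu_u(i)\}.$$
The data consist of $n$ draws of $(U,i)$ with $i\sim\mu_U$ and $n$ draws of $(U,j)$ with $j\sim\nu_U$, where $U$ is uniform.

The next lemma adapts the moment-matching method of Valiant and Valiant (2011) and Wu and Yang (2019). Its interpolation nodes come from the dual polynomials for OR of Špalek (2008) and Bun and Thaler (2015).

**Lemma C.1** (Testing overlap). *Let $0<\omega\le1$, $N\ge C\omega^{-2}\log^3(2mN)$ and $n\le c\,\omega^2mN/\log(2mN)$. There are priors $\Pi_0,\Pi_1$ on $(\mu_u,\nu_u)_u$ with*
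$$\Pi_0(O\le\omega)\ge0.95,\qquad\Pi_1(O\ge1-\omega)\ge0.95,$$
*under which the laws of the data are within total variation distance $0.1$.*

*Proof.* Put $\beta=\omega/100$, $L=\lceil\log_2(100mN)\rceil$, $M=9L^2/\beta^2$ and $\lambda=L/(4eM)$.

**Matching moments.** Consider the nodes $0$, $1$ and $x_j=8j^2/\beta$ for $j\in[L]$. Give node $x$ the weight $w_x=\prod_{x'\ne x}(x-x')^{-1}$. By Lagrange interpolation, $\sum_xw_xx^l=0$ for $0\le l\le L$. The weights $w_0$ and $w_1$ have opposite signs, and
$$\frac{|w_{x_j}|}{|w_0|}=\frac1{x_j-1}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{x_j-1}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac4{x_j}.$$
These ratios sum to at most $\beta$.

Normalize the positive and negative parts of $w$ to probability laws. Let $Z_1$ follow the one that contains the node $0$, and let $Z_0$ follow the other. Their first $L$ moments agree, $\Pr(Z_1=0)\ge1-\beta$, and $Z_0\ge1$.

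For $h\in\{0,1\}$, define $\xi_h$ by
$$\Pr(\xi_h=v)=\Pr(1+Z_h/\beta=v)/v\qquad(v\ge1),$$
with the remaining mass at $0$. Both variables lie in $[0,M]$, have mean $1$, and share their first $L$ moments. Moreover,
$$\Pr(\xi_1=1)\ge1-\beta,\qquad\Pr(\xi_0\ne0)\le\beta.$$

Under $\Pi_h$, generate each of the $2m$ distributions independently by normalizing a row of $N$ independent copies of $\xi_h$. Use the uniform distribution if the row is zero. By a Chernoff bound and the condition on $N$, a row sum is below $N/2$ with probability at most $e^{-N/(8M)}\le e^{-L}\le\beta$.

**Overlaps.** A normalized row is within $\ell_1$ distance $\frac2N\sum_i|\xi^{(i)}-1|$ of the uniform distribution. Also, $\mathbf E|\xi_1-1|=2\mathbf E(1-\xi_1)_+\le2\beta$. Hence $\mathbf E[1-O]\le4\beta$ under $\Pi_1$.

Under $\Pi_0$, each index belongs to the support of $\nu_u$ with probability at most $2\beta$, independently of $\mu_u$. Hence $\mathbf E[O]\le2\beta$. Markov's inequality gives both overlap claims.

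**Poisson counts.** Suppose first that, for each of the $2mN$ entries $\xi$, we observe an independent Poisson count with mean $\lambda\xi$. Expand $e^{-\lambda\xi}$ in its power series and cancel the matching moments. The two laws of a single count are then within total variation distance
$$\frac12\sum_{l>L}\frac{(2\lambda M)^l}{l!}\le\frac12\sum_{l>L}2^{-l}=2^{-L-1}.$$
The two laws of all the counts are within $mN2^{-L}\le0.01$.

**Simulating the data.** For each row, list every index as many times as its count, and shuffle the list. Given the row and the length of the list, this is an i.i.d. sample from the normalized row. Draw the $2n$ mediators uniformly, and read the required indices from the corresponding lists. This reproduces the actual experiment unless a list runs out.

The condition on $n$ gives $n/m\le\lambda N/8$. So the demand on a list exceeds $\lambda N/4$ with probability at most $e^{-\lambda N/24}$. If its row sum is at least $N/2$, the list is shorter than $\lambda N/4$ with probability at most $e^{-\lambda N/16}$. The condition on $N$ makes both bounds at most $e^{-L}$.

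The simulation therefore fails with probability at most $6me^{-L}\le0.01$ under either prior. The two data laws are within $0.03$. $\square$

*Proof of Theorem 5.2.* Take an $\alpha$-code $(y_i,a_i)_{i=0}^N$ with level $b$. For each $i\ge1$, move $y_i$ toward $y_0$ until $\ell(y_i,a_i)=b$. This is possible because $\ell(y_0,a_i)\le b/\alpha$. Convexity in the first argument preserves $\ell(y_i,a_j)\le b/\alpha$ for distinct $i,j\ge1$. Discard pair $0$. The remaining labels and predictions form a task with $B=b$.

Apply Lemma C.1 with $\omega=\eta/\alpha$, identifying indices with labels and predictions. For each $u$, let $P$ couple $\mu_u$ and $\nu_u$ so as to maximize the probability that the two indices agree. The average of these maximal probabilities is $O$, so
$$D\ge OB,\qquad\overline D\le(1/\alpha+O)B.$$

Suppose that an $(\alpha',\eta)$-certificate exists for some $n$ allowed by Lemma C.1. Under $\Pi_1$, the event $\widehat H\ge(1-\eta)B$ has probability at least $0.95\cdot0.75>0.7$. It therefore has probability at least $0.6$ under $\Pi_0$.

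Under $\Pi_0$, we also have $\widehat H\le\alpha'(1+\eta)B/\alpha+\eta B$ with probability at least $0.7$. The two events must intersect, so
$$\alpha'\ge\alpha\,\frac{1-2\eta}{1+\eta}>(1-3\eta)\alpha.\qquad\square$$

## D Separable Divergences and the Squared Loss

The following construction uses standard set designs (Nisan and Wigderson, 1994).

**Lemma D.1.** *Let $\phi$ be separable and $0<\theta<1$. Let $y\ne a$ and $z$ be scalars for which the one-dimensional divergence satisfies*
$$\kappa:=\frac{\ell_\varphi(y,z)+\ell_\varphi(z,a)}{\ell_\varphi(y,a)}<1.$$
*There are $b>0$ and $N$ pairs with $\ell(y_i,a_i)=b$ and*
$$\kappa b\le\ell(y_i,a_j)\le\min\{\kappa+\theta,1\}\,b\qquad(i\ne j).$$
*One can take $N\ge2^{\theta^2k/14}$ if $k\ge7/\theta$, and $N\ge k^{\theta\sqrt k/8}$ if $k\ge16$.*

*Proof.* Take $N$ words of length $s$ over an alphabet of size $Q$, where $sQ\le k$, such that any two agree in at most $\theta s$ positions. View the graph of word $i$ as a set $G_i\subseteq[s]\times[Q]$ of coordinates. Let $y_i$ equal $y$ on $G_i$ and $z$ elsewhere. Let $a_i$ equal $a$ on $G_i$ and $z$ elsewhere. With $b=s\,\ell_\varphi(y,a)$,
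$$\ell(y_i,a_j)=b\big(\kappa+(1-\kappa)|G_i\cap G_j|/s\big).$$
It remains to choose the words.

For the first bound, let $Q=\lceil6/\theta\rceil$, $s=\lfloor k/Q\rfloor\ge\theta k/14$ and $l=\lfloor\theta s\rfloor+1$. The fraction of words that agree with a given word in at least $l$ positions is at most
$$\binom slQ^{-l}\le(e/6)^l\le2^{-\theta s}.$$
A maximal admissible family thus has at least $2^{\theta s}$ words.

For the second, let $s=Q$ be a prime in $[\sqrt k/2,\sqrt k]$. Use the value tables of the polynomials over $\mathbb F_Q$ of degree at most $\theta Q$. There are at least $Q^{\theta Q}\ge k^{\theta\sqrt k/8}$ of them. $\square$

*Proof of Theorem 5.5.* Since $n\ge k$, we have $\theta\ge k^{-1/2}\ge n^{-1/2}$. For a large enough universal integer $R$, Lemma C.1 therefore applies with $m=1$, $\omega=\theta$ and $N=n^R$. If the constant in the definition of $\theta$ is large enough, Lemma D.1 supplies this many pairs. Form a task with $B=b$, and use maximal couplings as in Appendix C.

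If $O\ge1-\theta$, then $D\ge(1-\theta)B$. If $O\le\theta$, then
$$\kappa B\le\underline D\le\overline D\le(\kappa+2\theta)B.$$

For a certificate, the probability comparison in Appendix C gives $1-\theta\le\alpha(\kappa+2\theta)+\eta$. Letting $\kappa$ approach $1/\tau$ proves (a).

For (b), choose $\kappa\le1/2$, as the proof of Proposition 4.2(d) allows. Under $\Pi_0$, the right endpoint of the interval is at least $(1-\theta)B$ with probability at least $0.6$. With probability at least $0.7$, the interval contains a number at most $(1/2+2\theta)B$ and has length at most $(2\alpha\theta+\eta)B$. Hence $1/2-3\theta\le2\alpha\theta+\eta$. $\square$

*Proof of Corollary 5.6.* **(a).** For $\alpha=\min\{2\tau,\sqrt{2k+4}\}$, Proposition 4.2 gives $N_\phi(\alpha)\le2k+4$. Theorems 5.1 and 5.4 then give the upper bounds once $n\ge Cmk/\eta^4$. The lower bounds follow from Theorem 5.5, where $\theta=O(t/\sqrt k)$.

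**(b).** The first claim follows from Proposition 4.2(c) and Theorem 5.1. For the second, choose $\eta,\theta_0>0$ so small that $\alpha<(1-\eta-\theta_0)/(1/\tau+2\theta_0)$. Apply Theorem 5.5 with $n=\lfloor\exp(\theta_0^2k/C^2)\rfloor$, for which $\theta\le\theta_0$. $\square$

*Proof of Corollary 5.3.* Put $s=2/\alpha-1\in(0,1)$ and $\eta=k^{-2}$. The upper bound follows from Theorem 5.1 and Proposition 4.2(e).

For the lower bound, we use a cap argument in the style of Sidelnikov (1974). Take a spherical code $\{v_i\}$ of size $S_k(s)$ and a uniformly random unit vector $e$. Keep the points with
$$1\le\sqrt k\,\langle v_i,e\rangle\le s^{-1/4}.$$
The variable $\sqrt k\langle v_i,e\rangle$ converges in law to a standard normal variable. For large $k$, some $e$ therefore retains at least a fraction $c_s>0$ of the points, with $c_s$ depending only on $s$.

Project these points onto $e^\perp$ and normalize them. For large $k$, their inner products are at most
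$$\frac{s-1/k}{1-s^{-1/2}/k}\le s-\frac{1-\sqrt s}{k}\le s-\frac6{k^2}.$$

Set $\alpha'=\alpha/(1-3\eta)$. Since $2/\alpha'-1\ge s-6/k^2$, we obtain $N_\phi(\alpha')\ge c_sS_k(s)$. Lemma D.1 with $\kappa=1/2$ and $\theta=1/\alpha-1/2$ shows that $S_k(s)$ grows exponentially in $k$. Proposition 4.2(a) gives $\log(2mN_\phi(\alpha'))=O(k)$.

Theorem 5.2 thus applies at $\alpha'$ for large $k$. It gives $n_\phi(\alpha,\eta,m)\ge c_\alpha k^{-5}mS_k(s)$ for some $c_\alpha>0$, which implies the claim. $\square$

## E Proof of Theorem 5.7

**(a).** The definition of $\tau$ gives $D\le\tau J$ for every $P$. When the teacher is correct, $J=D^\circ\le\overline D$. The empirical version $\widehat J$ is unbiased and has variance at most $B^2/(2n)$. By Chebyshev's inequality, $\widehat H=\tau\widehat J+\eta B/2$ is $(\tau,\eta)$-accurate when $n\ge8\tau^2/\eta^2$.

**(b).** We hide a deterministic relation in the fine structure of $U$, an idea familiar from conditional independence testing (Shah and Peters, 2020).

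Choose $y,z,a$ such that, with $B=\ell(y,a)$,
$$\kappa=\frac{\ell(y,z)+\ell(z,a)}B<\frac1\alpha.$$
Take $\mathcal Y=\{y,z\}$, $\mathcal A=\{z,a\}$ and the constant teacher $py+(1-p)z$. For small $p>0$, the teacher's losses are at most $B$ by continuity, and $\alpha(p+\kappa)<1$. Fix such a $p$, and choose $\eta>0$ with
$$\alpha p(p+\kappa)+\eta<p. \tag{6}$$

Under $P^*$, let $U$ be uniform. Independently, let $(Y,A)$ equal $(y,a)$ with probability $p$ and $(z,z)$ otherwise. Then $D=pB$, so an accurate estimator satisfies $\widehat H\ge pB$ with probability at least $3/4$.

Now split $[0,1]$ into $M$ equal cells. Let $f$ be constant on each cell, with independent values equal to $a$ with probability $p$ and to $z$ otherwise. Under $P_f$, keep the law of $(U,Y)$ and put $A=f(U)$. The teacher is correct for every $P_f$.

Given $U$, the prediction is deterministic, so there is only one conditional coupling. As $M\to\infty$, the law of large numbers gives, in probability over $f$,
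$$\overline D(P_f)\longrightarrow\big(p^2+p(1-p)\kappa\big)B\le p(p+\kappa)B.$$
By Eq. (6), an accurate estimator satisfies $\widehat H<pB$ with probability at least $3/4-o(1)$, averaged over $f$.

The data under this mixture can be coupled to equal the data under $P^*$ unless two mediators in the $(A,U)$-sample share a cell. That event has probability at most $n^2/M$. Letting $M\to\infty$ gives $3/4+3/4\le1$, a contradiction. $\square$
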